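\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\e}{\varepsilon}
\newcommand{\ka}{\kappa}

\begin{document}

\title{\bf Heterogeneous Mean Field Games and the Sharp Trade-off between Types and Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
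An equilibrium of a Heterogeneous Mean Field Game (HMFG) can be played in a finite game with $K$ types and $n$ players per type. We determine how much a player can gain by deviating. We assume bounded regular coefficients, nondegenerate noise, a drift that is affine in the control, and a reward that is smooth and strongly concave in it. Suppose that the dependence on the law ensemble has a $\ka$-H\"older derivative for the integrated $W_1$ distance, where $\ka=0$ stands for Lipschitz dependence. Then a fully informed player gains at most a constant times $\varrho_K^2+(Kn)^{-1}+K^{-2\ka}r_\ka(n)^2$. Here $\varrho_K$ is the type discretization error and, in dimension $d$, $r_\ka(n)=\max\{n^{-(1+\ka)/2},n^{-\ka-(1+\ka)/d}\}$, with an explicit logarithmic factor at $\ka=(d-2)/(d+2)$. For each $d$ and $\ka\in[0,1]$ we construct a single game, with a unique equilibrium, that attains this bound for all $K$ and $n$. In particular, for Lipschitz data many types cannot compensate for few players per type, and the rate stated by Qiao does not hold. In the same class of games, one player per type suffices if the derivative is uniformly continuous and $\varrho_K\to0$. A bounded continuous derivative is not enough.
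\end{abstract}

\noindent{\bf Keywords:} Heterogeneous Mean Field Game, approximate Nash equilibrium, lower bounds, empirical measures

\medskip
\noindent{\it 2020 AMS Mathematics Subject Classification:} 91A16, 49N80, 91A15, 60B10

\section{Introduction}

The theory of Mean Field Games, due to Huang-Malham\'e-Caines \cite{HMC} and Lasry-Lions \cite{LL}, produces approximate Nash equilibria for large symmetric games; see Carmona-Delarue \cite{CD}. Graphon games extend it to players of different types who interact through weighted averages, see e.g.\ Aurell-Carmona-Lauri\`ere \cite{ACL}, Caines-Huang \cite{CH} and Lacker-Soret \cite{LS}. The Heterogeneous Mean Field Game (HMFG) of Qiao \cite{Qiao} drops the averaging structure. Its coefficients are arbitrary functions of the law ensemble $(\mu^\theta)_{\theta}$ that are Lipschitz for the distance $d_1(\mu,\nu)=\int_0^1W_1(\mu^\theta,\nu^\theta)d\theta$.

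This generality affects the finite game behind the model. A graphon game is usually the limit of games with one player on each node. In \cite{Qiao} there are instead $K$ types with many players each, say $n$, and $N=Kn$ in total. The gain from a unilateral deviation, which we call the Nash gap, is estimated there by the square root of a sum of discretization errors and a term of order $1/(Kn^3)$. Such a term would mean that adding types makes up for having few players of each type. We ask whether this is so, and at what rate.

In this paper we answer the question for games with bounded regular coefficients, nondegenerate noise, a drift affine in the control and a reward smooth and strongly concave in it (Assumption \ref{standing}). Suppose that the derivative of the coefficients in the ensemble is $\ka$-H\"older for $d_1$, with $\ka=0$ standing for the Lipschitz case. Put $\ka_d=\frac{d-2}{d+2}$, where $d$ is the dimension of the state, and
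\begin{equation}\label{rate}
r_\ka(n)=\begin{cases}
n^{-(1+\ka)/2}, & \ka>\ka_d,\\
n^{-(1+\ka)/2}\log(2n), & \ka=\ka_d>0,\\
n^{-1/2}\sqrt{\log(2n)}, & \ka=\ka_d=0,\\
n^{-\ka-(1+\ka)/d}, & \ka<\ka_d.
\end{cases}
\end{equation}
We show that the worst Nash gap of an HMFG equilibrium, against deviations that observe all states, is of exact order
\begin{equation}\label{main}
\varrho_K^2+\frac1N+K^{-2\ka}r_\ka(n)^2,
\end{equation}
where $\varrho_K$ is the type discretization error. The upper bound (Theorem \ref{upper}) holds for every equilibrium on every horizon, and both the drift and the volatility may depend on the ensemble. The lower bound (Theorem \ref{lower}) is attained by one game for all $K$ and $n$ at once. Its first and third terms are already attained by the own-state deviations used in \cite{Qiao}.

For $d=1$ and $\ka=0$, which is the setting of \cite{Qiao}, the gap can thus be of order $1/n$ however large $K$ is. Without smoothness in the control it can be as large as $n^{-1/2}$ (Example \ref{kink}). Both examples satisfy the assumptions of \cite{Qiao}, so the rate given there has to be corrected. On the other hand, for $\ka\ge\frac12$ one player per type already gives the order $\varrho_K^2+1/N$, in every dimension.

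We also identify the regularity at which large types stop being necessary. Any modulus of uniform continuity for the derivative allows $n=1$, whereas a bounded continuous derivative does not (Theorem \ref{one}).

We now compare with earlier work. Cont-Hu \cite{ContHu} bound the average gap of multi-population strategies in discrete time by a heterogeneity error plus the sampling errors within the groups. For the HMFG with $d=1$ and Lipschitz dependence on the type, Sun-Li-Chen-Chen-Guo \cite{Sun} state the bound $K^{-1}+n^{-1/2}$ and minimize it to obtain the rule $K\asymp N^{1/3}$. These are first order upper bounds whose sampling term does not improve with $K$. Corollary \ref{split} shows that, in our class, the cube-root rule is optimal exactly when $\ka=0$. Gaps of order $1/N$ for linear-quadratic games are due to Huang-Yang \cite{HY} and, with a continuum of types and a squared consistency error, to Liu \cite{Liu}. Yardim-Goldman-He \cite{YGH} prove approximation lower bounds for symmetric games in discrete time.

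The third term of \eqref{main} is the squared bias of a function of an empirical ensemble. For $K=1$ and $\ka=0$ this bias is the classical rate of empirical measures \cite{Dudley,AKT,FG}. For smooth functions of one measure it is of order $1/N$, see Chassagneux-Szpruch-Tse \cite{CST}, and H\"older derivatives are treated by a martingale decomposition in Jourdain-Tse \cite{JT}. A single Taylor expansion suggests the bias $r_0(n)^{1+\ka}$, and revealing the players one by one gives $N^{-\ka}$. When $d\ge3$ and $0<\ka<1$ neither is sharp, even for $K=1$, and to our knowledge \eqref{rate} is new. We obtain it by combining the dyadic decomposition of \cite{DSS,FG} with the martingale inequality familiar from uniformly smooth spaces \cite{Pisier}. The extremal function is a lacunary series, in the manner of Weierstrass, of soft maxima over all possible numbers of types. Deviations are handled in the weak formulation, as in Carmona-Lacker \cite{CL}.

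The paper proceeds as follows. Section \ref{sect-setup} contains the notation and the sampling estimate. Section \ref{sect-games} describes the two games. The upper bound is proved in Section \ref{sect-upper} and the lower bounds in Section \ref{sect-lower}. Section \ref{sect-one} treats a bounded number of players per type.

\section{Setup}\label{sect-setup}

Throughout, $\ka\in[0,1]$ and $s=1+\ka$. Positive constants $c,C$ depend only on $d$, $\ka$, the horizon $T$ and the bounds $L,M$ below, and never on $K$ or $n$. We write $\asymp$ for equality up to such constants.

\subsection{Law Ensembles and Linear Functional Derivative}

Let $I=(0,1]$. Let $\cM_0$ be the set of measurable maps $\mu:I\to\mathcal P_1(\R^d)$ with $\int_I\int|y|\mu^\theta(dy)d\theta<\infty$, equipped with $d_1$. For a linear combination $z$ of ensembles whose coefficients sum to zero, put
$$\langle\varphi,z\rangle=\int_I\int\varphi(\theta,y)z^\theta(dy)d\theta,\qquad \|z\|=\int_I\sup_{{\rm Lip}(v)\le1}\int v\,dz^\theta\,d\theta .$$
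By Kantorovich duality, $\|\mu-\nu\|=d_1(\mu,\nu)$. As in \cite{Qiao}, a linear functional derivative of $f:\cM_0\to\R$ is a function $\frac{\delta f}{\delta\mu}(\mu)(\theta,y)$ such that
$$f(\nu)-f(\mu)=\int_0^1\Big\langle\frac{\delta f}{\delta\mu}\big(\tau\nu+(1-\tau)\mu\big),\nu-\mu\Big\rangle d\tau .$$
We take it to be $C^1$ in $y$ and write $Df(\mu)=\partial_y\frac{\delta f}{\delta\mu}(\mu)$. The norm $\|Df(\mu)\|_\infty$ is the supremum over $(\theta,y)$.

\begin{defn}
$\cH_0(L)$ is the set of $L$-Lipschitz functions on $(\cM_0,d_1)$. For $\ka>0$, $\cH_\ka(L)$ is the set of functions with a linear functional derivative such that
$$\|Df(\mu)\|_\infty\le L,\qquad \|Df(\mu)-Df(\nu)\|_\infty\le L\,d_1(\mu,\nu)^\ka .$$
\end{defn}

Note that $\cH_\ka(L)\subset\cH_0(L)$.

\subsection{Sampling of Law Ensembles}

Fix $K,n\ge1$ and $N=Kn$. Split $\{1,\dots,N\}$ into sets $\cC_1,\dots,\cC_K$ of size $n$, and let $I_l=(\frac{l-1}K,\frac lK]$. The \emph{empirical ensemble} of $N$ points $y_i$ equals $\frac1n\sum_{i\in\cC_l}\delta_{y_i}$ on $I_l$. Moving one point by a distance $\tau$ moves it by at most $\tau/N$ in $d_1$. Set
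$$R_\ka=K^{-\ka}r_\ka(n),\qquad\text{so that}\qquad c/N\le R_\ka\le CN^{-\ka}.$$
Let $J=\lfloor d^{-1}\log_2n\rfloor$ and $\lambda=d-s-sd/2$. Since $\lambda$ has the sign of $\ka_d-\ka$,
\begin{equation}\label{sum}
r_\ka(n)\asymp n^{-s/2}\sum_{j=0}^J2^{j\lambda}\qquad\text{unless }(d,\ka)=(2,0).
\end{equation}
We will use two classical facts about the empirical measure $\hat\pi_n$ of $n$ independent samples from a law $\pi$.
\begin{itemize}
\item[(E1)] If $\pi$ is any law on $[0,1]^2$, then $\E W_1(\hat\pi_n,\pi)\le C\sqrt{\log(2n)/n}$; see \cite{AKT,BL}.
\item[(E2)] If $\pi$ is uniform on $[0,1]^d$, then $\E W_1(\hat\pi_n,\pi)\ge c\,r_0(n)$; see \cite{Dudley,AKT,BL}.
\end{itemize}

\begin{thm}\label{sampling}
Let $\nu\in\cM_0$ equal $\nu_l$ on $I_l$, where $\int|y|^4\nu_l(dy)\le M$. Let $\hat\nu$ be the empirical ensemble of independent variables $Y_i$, with law $\nu_l$ for $i\in\cC_l$.

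(i) If $f\in\cH_0(L)$, then $\|f(\hat\nu)-\E f(\hat\nu)\|_{L^4}\le CN^{-1/2}$.

(ii) If $f\in\cH_\ka(L)$, then $|\E f(\hat\nu)-f(\nu)|\le CR_\ka$.

(iii) If $\|Df\|_\infty\le L$ and $\|Df(\mu)-Df(\mu')\|_\infty\le\omega(d_1(\mu,\mu'))$ for a concave nondecreasing $\omega\ge0$, then $|\E f(\hat\nu)-f(\nu)|\le C\omega(1/N)$.
\end{thm}

\begin{proof}
(i) The $i$-th increment of the Doob martingale of $f(\hat\nu)$ is at most $L(|Y_i|+\E|Y_i|)/N$ in absolute value. Apply the inequalities of Burkholder and Minkowski.

(ii) Let $\nu=\mu_0,\mu_1,\dots,\mu_m$ be the conditional expectations of $\hat\nu$ along a filtration. For $\ka>0$,
$$\Big|f(\mu_k)-f(\mu_{k-1})-\Big\langle\frac{\delta f}{\delta\mu}(\mu_{k-1}),\mu_k-\mu_{k-1}\Big\rangle\Big|\le L\,d_1(\mu_k,\mu_{k-1})^s,$$
and the linear term is integrable with mean zero. Hence
\begin{equation}\label{mart}
|\E f(\mu_m)-f(\nu)|\le L\sum_{k=1}^m\E\, d_1(\mu_k,\mu_{k-1})^s .
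\end{equation}
For $\ka=0$ this is just the Lipschitz property. Each step of our filtration will concern one type only, so its $d_1$ length is its $W_1$ length divided by $K$. Call the $s$-th moment of the $W_1$ length the cost of the step. Since $K\cdot K^{-s}=K^{-\ka}$, it is enough to reveal the sample of one type, with law $\pi=\nu_l$, at total cost $Cr_\ka(n)$.

Let $n_Q$ be the number of sample points in a set $Q$. Given these numbers for the cells of a partition, the conditional expectation of the empirical measure is $\sum_Q\frac{n_Q}n\pi(\cdot|Q)$, where null cells are ignored. We start from the trivial partition and refine it.

\emph{Step 1.} Split $\R^d$ into the shells $S_0=[-1,1)^d$ and $S_k=[-2^k,2^k)^d\setminus[-2^{k-1},2^{k-1})^d$. Their masses satisfy $p_k\le C2^{-4k}$. The $W_1$ length of this step is at most $C\sum_k2^k|n_{S_k}/n-p_k|$, whose $L^2$ norm is at most $C\sum_k2^k\sqrt{p_k/n}\le Cn^{-1/2}$. The cost is at most $Cn^{-s/2}$.

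\emph{Step 2.} The cells of level $j$ in $S_k$ are its intersections with the $2^{jd}$ congruent subcubes of $[-2^k,2^k)^d$. We split these cells into their children \emph{one cell at a time}. Splitting a cell $Q$ of level $j$ only moves mass inside $Q$, so the $W_1$ length is at most
$$\frac{C2^{k-j}}n\sum_{Q'\text{ child of }Q}\big|n_{Q'}-n_Q\,\pi(Q'|Q)\big| .$$
Given $n_Q$, each $n_{Q'}$ is binomial with variance at most $n_Q$. As $s\le2$, the cost is at most $C(2^{k-j}/n)^s\,\E n_Q^{s/2}$. By Jensen's inequality, and because $n_Q$ is an integer,
$$\E n_Q^{s/2}\le\min\{(n\pi(Q))^{s/2},\ n\pi(Q)\}.$$
Sum over the cells of level $j$ in $S_k$, using $\sum_Q\pi(Q)^{s/2}\le2^{jd(1-s/2)}p_k^{s/2}$ and $p_k\le p_k^{s/2}$. The result is at most
$$C\big(2^k\sqrt{p_k}\big)^s\min\{n^{-s/2}2^{j\lambda},\ n^{1-s}2^{-js}\}.$$
The first factor is summable in $k$. In the minimum we use the first entry for $j\le J$ and the second for $j>J$. The latter terms sum to at most $Cn^{1-s-s/d}\le Cn^{-s/2}2^{J\lambda}$. The total cost is therefore at most $C$ times the right side of \eqref{sum}.

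\emph{Step 3.} Split the shells $k\le m$ down to level $2m$. This takes finitely many steps, and the remaining $W_1$ distance to the empirical measure has mean at most $C2^{-m}+C\sum_{k>m}2^kp_k$. Since $f$ is Lipschitz, letting $m\to\infty$ proves (ii) when $(d,\ka)\ne(2,0)$. If $(d,\ka)=(2,0)$, reveal everything directly after Step 1. By (E1), applied conditionally in each shell, this costs at most
$$\frac Cn\sum_k2^k\,\E\sqrt{n_{S_k}\log(2n)}\le C\sqrt{\log(2n)/n}.$$

(iii) Now \eqref{mart} holds with $d_1\,\omega(d_1)$ in place of $Ld_1^s$. Reveal the $Y_i$ one by one. The $i$-th step has $d_1$ length $V_i/N$, where $V_i=W_1(\delta_{Y_i},\nu_l)$ and $\E V_i^2\le C$. By concavity $\omega(V_i/N)\le(1+V_i)\omega(1/N)$, and we sum over $i$.
\end{proof}

\section{Heterogeneous Mean Field Games}\label{sect-games}

\subsection{The Limit Game}

The action set $A\subset\R^d$ is compact and convex. The data are a drift
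$$b(\theta,t,x,\mu,a)=b_0(\theta,t,x,\mu)+b_1(\theta,t,x,\mu)a,$$
a $d\times d$ volatility $\sigma(\theta,t,x,\mu)$, rewards $F(\theta,t,x,\mu,a)$ and $G(\theta,x,\mu)$, and an initial ensemble $\rho_0$. Write $\Sigma=\sigma\sigma^\top$, and let $\cD$ be the set of scalar components of $b_0,b_1,\sigma,F,\partial_aF$ and $G$.

\begin{assum}\label{standing}
(i) Each $\chi\in\cD$ is Borel, bounded by $L$, $L$-Lipschitz in $(x,\mu,a)$, and $\frac12$-H\"older in $t$ with constant $L$. Moreover $\|G(\theta,\cdot,\mu)\|_{C^3}\le L$.

(ii) $\Sigma\ge L^{-1}{\rm Id}$, and $F+\frac1{2L}|a|^2$ is concave in $a$.

(iii) $|a|\le L$ on $A$, and $\int|x|^4\rho_0^\theta(dx)\le L$ for all $\theta$.
\end{assum}

\begin{assum}\label{holder}
$\chi(\theta,t,x,\cdot,a)\in\cH_\ka(L)$ for all $\chi\in\cD$ and all $(\theta,t,x,a)$.
\end{assum}

For $\ka=0$ the second assumption is contained in the first. Given a flow $(\rho_t)_{t\le T}$ in $\cM_0$, type $\theta$ chooses a feedback $\beta(t,x)\in A$, Lipschitz in $x$, to maximize
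$$\E\Big[G(\theta,X_T,\rho_T)+\int_0^TF\big(\theta,t,X_t,\rho_t,\beta(t,X_t)\big)dt\Big],$$
where $X_0\sim\rho_0^\theta$ and $dX_t=b(\theta,t,X_t,\rho_t,\beta(t,X_t))dt+\sigma(\theta,t,X_t,\rho_t)dW_t$.

\begin{defn}
The flow $\rho$ is an equilibrium if, for every $\theta$, $(\rho_t^\theta)_t$ is the flow of laws of an optimally controlled state.
\end{defn}

Fix an equilibrium $\rho$. Since $b$ and $\sigma$ are bounded, $d_1(\rho_t,\rho_{t'})\le C|t-t'|^{1/2}$. The coefficients evaluated at $\rho_t$ are thus bounded and Lipschitz for the parabolic distance. It is a standard consequence of the Schauder theory of the Cauchy problem \cite[Chapter IV, Theorem 5.1]{LSU}, interpolation and the maximum principle that
\begin{equation}\label{hjb}
\partial_tu_\theta+\tfrac12\Sigma:\partial_{xx}u_\theta+\max_{a\in A}\{b\cdot\partial_xu_\theta+F\}=0,\qquad u_\theta(T,\cdot)=G(\theta,\cdot,\rho_T),
\end{equation}
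has a classical solution with $|u_\theta|+|\partial_xu_\theta|+|\partial_{xx}u_\theta|\le C$. The function maximized in \eqref{hjb} is strongly concave. Its maximizer $\alpha^\theta(t,x)$ is unique, and moves by at most $L\tau$ when the gradient in $a$ is perturbed by at most $\tau$. In particular $\alpha^\theta$ is $C$-Lipschitz in $x$. By verification, it generates the flow $\rho^\theta$.

To measure the discretization of types, let $\theta_K=\lceil\theta K\rceil/K$ and
$$\Delta(\theta,\theta')=W_1(\rho_0^\theta,\rho_0^{\theta'})+\max_{\chi\in\cD}\|\chi(\theta,\cdot)-\chi(\theta',\cdot)\|_\infty,\qquad\varrho_K=\int_I\Delta(\theta,\theta_K)d\theta .$$

\begin{lem}\label{types}
Under Assumption \ref{standing}, $W_1(\rho_t^\theta,\rho_t^{\theta'})\le C\Delta(\theta,\theta')$ for all $t,\theta,\theta'$.
\end{lem}

\begin{proof}
Write $\Delta=\Delta(\theta,\theta')$ and $w=u_\theta-u_{\theta'}$. By \eqref{hjb}, $|w(T,\cdot)|\le\Delta$ and $|\partial_tw+\frac12\Sigma(\theta,\cdot):\partial_{xx}w|\le C(|\partial_xw|+\Delta)$. Let $X,X'$ be the optimal states of the two types, started from $x,x'$ and driven by the same Brownian motion. It\^o's formula along $X$ gives
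$$\E\, w(t,X_t)^2+\frac1L\E\int_t^T|\partial_xw|^2d\tau\le\Delta^2+C\,\E\int_t^T|w|\,(|\partial_xw|+\Delta)d\tau .$$
By the inequalities of Young and Gronwall, $\E\int_0^T|\partial_xw(t,X_t)|^2dt\le C\Delta^2$. Now $|\alpha^\theta-\alpha^{\theta'}|\le C(|\partial_xw|+\Delta)$ and $\alpha^{\theta'}$ is Lipschitz, so $\E|X_t-X_t'|^2\le C(|x-x'|^2+\Delta^2)$. Take square roots and integrate against an optimal coupling of the initial laws.
\end{proof}

\subsection{Heterogeneous N-Player Game}

Player $i\in\cC_l$ has type $\theta_i=l/K$. The initial states $X_0^i\sim\rho_0^{\theta_i}$ and the Brownian motions $W^i$ are all independent. Let $\phi_t$ be the empirical ensemble of $X_t^1,\dots,X_t^N$. With actions $a^i_t$, the states and payoffs are
\begin{gather*}
dX_t^i=b(\theta_i,t,X_t^i,\phi_t,a_t^i)dt+\sigma(\theta_i,t,X_t^i,\phi_t)dW_t^i,\\
J^i=\E\Big[G(\theta_i,X_T^i,\phi_T)+\int_0^TF(\theta_i,t,X_t^i,\phi_t,a_t^i)dt\Big].
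\end{gather*}
The equilibrium prescribes $a_t^i=\alpha^{\theta_i}(t,X_t^i)$. A deviation of player $i$ replaces her action by a progressively measurable $A$-valued function of the paths of all $N$ states. By Girsanov's theorem, the resulting system has a unique weak solution.

\begin{defn}
The Nash gap $\e_{K,n}$ is the supremum, over all players and deviations, of the increase in the payoff of the deviating player. The gap $\e^\circ_{K,n}$ is the same supremum over feedbacks $\beta(t,X_t^i)$ that are Lipschitz in the player's own state.
\end{defn}

Thus $\e^\circ_{K,n}\le\e_{K,n}$. The smaller gap is the one studied in \cite{Qiao}.

\section{Approximate Nash Equilibria}\label{sect-upper}

Let $Y^i$ be the optimal state of type $\theta_i$ in the limit game, with initial value $X_0^i$ and noise $W^i$. These processes are independent and have bounded fourth moments. Let $\hat\rho_t$ be their empirical ensemble, and define the bias
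$$\eta_0=\max_{\chi\in\cD}\ \sup_{\theta,t,x,a}\big|\E\chi(\theta,t,x,\hat\rho_t,a)-\chi(\theta,t,x,\rho_t,a)\big| .$$

\begin{lem}\label{square}
Under Assumption \ref{standing}, $\e_{K,n}\le C(\eta_0^2+N^{-1})$. If $b$ and $\sigma$ do not depend on $\mu$, then also $\e^\circ_{K,n}\le C(\eta_0^2+N^{-2})$.
\end{lem}

\begin{proof}
Let $\eta=\eta_0+N^{-1/2}$, and let $X$ be the state process when nobody deviates. We use the filtration generated by the initial states and the Brownian motions.

\emph{Step 1.} For $\chi\in\cD$ put $\chi^i(t,x,\mu)=\chi(\theta_i,t,x,\mu,\alpha^{\theta_i}(t,x))$, which is $C$-Lipschitz in $(x,\mu)$. Replace $Y_t^i$ inside $\hat\rho_t$ by an independent copy. This moves the ensemble by at most $C/N$ in $L^4$, preserves its law, and makes it independent of $Y_t^i$. Conditioning on $Y_t^i$ and using Theorem \ref{sampling}(i), we get
$$\|\chi^i(t,Y_t^i,\hat\rho_t)-\chi^i(t,Y_t^i,\rho_t)\|_{L^4}\le C\eta .$$
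Let $D_t=\max_i\|X_t^i-Y_t^i\|_{L^4}$. Then $\|d_1(\phi_t,\hat\rho_t)\|_{L^4}\le D_t$, and the Burkholder-Davis-Gundy (BDG) inequality gives $D_t^4\le C\int_0^t(D_\tau^4+\eta^4)d\tau$. Hence $D_t\le C\eta$, and
\begin{equation}\label{delta}
\delta\chi_t:=\chi^i(t,X_t^i,\phi_t)-\chi^i(t,X_t^i,\rho_t)\qquad\text{satisfies}\qquad\|\delta\chi_t\|_{L^4}\le C\eta .
\end{equation}
The same bound follows for $\delta b_t$ and $\delta\Sigma_t$.

\emph{Step 2.} Fix $i$, and write $u=u_{\theta_i}$ and $\alpha_t=\alpha^{\theta_i}(t,X_t^i)$. A subscript $t$ on a coefficient means evaluation at $(\theta_i,t,X_t^i,\phi_t)$. By It\^o's formula and \eqref{hjb}, the realized payoff is
$$G_T+\int_0^TF_t(\alpha_t)dt=u(0,X_0^i)+\int_0^T\sigma_t^\top\partial_xu\cdot dW_t^i+\Xi,$$
where
$$\Xi=\delta G_T+\int_0^T\Big(\delta F_t+\delta b_t\cdot\partial_xu+\tfrac12\delta\Sigma_t:\partial_{xx}u\Big)dt .$$
By \eqref{delta}, $\|\Xi\|_{L^4}\le C\eta$. Represent $\Xi=\E[\Xi|\mathcal F_0]+\sum_j\int_0^TZ_t^j\cdot dW_t^j$. The inequalities of BDG and Doob give
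\begin{equation}\label{Z}
\Big\|\int_0^T|Z_t^i|^2dt\Big\|_{L^2}\le C\eta^2 .
\end{equation}

\emph{Step 3.} Let $\beta_t$ be a deviation, evaluated along $X$. The deviated system is the process $X$ under the measure $\PP^\beta$ whose density is the stochastic exponential of $\int\sigma_t^{-1}b_{1,t}(\beta_t-\alpha_t)\cdot dW_t^i$. The integrand is bounded, so the density has $L^2$ norm at most $C$. The brackets of the stochastic integrals in Step 2 are in $L^2(\PP)$, hence in $L^1(\PP^\beta)$. Since $\PP^\beta=\PP$ on $\mathcal F_0$, the gain from the deviation equals
$$\E^\beta\int_0^T\Big[\big(\partial_xu+\sigma_t^{-\top}Z_t^i\big)\cdot b_{1,t}(\beta_t-\alpha_t)+F_t(\beta_t)-F_t(\alpha_t)\Big]dt .$$
By strong concavity, $F_t(\beta_t)-F_t(\alpha_t)\le\partial_aF_t(\alpha_t)\cdot(\beta_t-\alpha_t)-\frac1{2L}|\beta_t-\alpha_t|^2$. The first order condition in \eqref{hjb} says that $(b_1^\top\partial_xu+\partial_aF(\alpha_t))\cdot(\beta_t-\alpha_t)\le0$ when the coefficients are evaluated at $\rho_t$. So the integrand is at most
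$$v_t\cdot(\beta_t-\alpha_t)-\frac1{2L}|\beta_t-\alpha_t|^2\le\frac L2|v_t|^2,\qquad v_t=b_{1,t}^\top\sigma_t^{-\top}Z_t^i+\delta b_{1,t}^\top\partial_xu+\delta(\partial_aF)_t .$$
By the Cauchy-Schwarz inequality, \eqref{delta} and \eqref{Z}, the gain is at most $C\eta^2$.

\emph{Step 4.} Suppose that $b,\sigma$ do not depend on $\mu$ and that player $i$ uses an own-state feedback. The other states are then the $Y^j$, and they are independent of hers. Her payoff is unchanged if $F$ is replaced by $\bar F(t,x,a)=\E F(\theta_i,t,x,\hat\rho_t^x,a)$, and $G$ likewise, where $\hat\rho_t^x$ is $\hat\rho_t$ with $Y_t^i$ replaced by $x$. The function $\bar F$ is strongly concave. Moreover $\bar F,\partial_a\bar F,\bar G$ differ from the coefficients at $\rho$ by at most $C(\eta_0+(1+|x|)/N)$. Thus \eqref{delta} holds for these rewards with $\eta=\eta_0+1/N$, and Steps 2 and 3 apply to them.
\end{proof}

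\begin{thm}\label{upper}
Let Assumptions \ref{standing} and \ref{holder} hold. For every equilibrium and all $K,n\ge1$,
$$\e_{K,n}\le C\big(\varrho_K^2+N^{-1}+R_\ka^2\big).$$
If $\ka=0$, or if $b$ and $\sigma$ do not depend on $\mu$, then $\e^\circ_{K,n}\le C(\varrho_K^2+R_\ka^2)$.
\end{thm}

\begin{proof}
The ensemble $\hat\rho_t$ is sampled from $\theta\mapsto\rho_t^{\theta_K}$, which is within $C\varrho_K$ of $\rho_t$ by Lemma \ref{types}. Theorem \ref{sampling}(ii) gives $\eta_0\le C(\varrho_K+R_\ka)$. Now apply Lemma \ref{square}, noting that $R_\ka\ge c/N$ and $R_0^2\ge c/N$.
\end{proof}

\section{Lower Bounds}\label{sect-lower}

Fix a Borel function $\xi:I\to[0,1]$, and let $e_1$ be the first coordinate vector. Let $\gamma_t^\theta$ be the Gaussian law with mean $\xi(\theta)e_1$ and covariance $t\,{\rm Id}$. Then $\|\gamma_t-\gamma_{t'}\|\le\sqrt{d|t-t'|}$. Let $\hat\gamma_t$ be the empirical ensemble of the points $Y_t^i=\xi(\theta_i)e_1+W_t^i$. We will also use the affine function
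$$m(t,\mu)=\langle\tanh y_1,\mu-\gamma_t\rangle .$$
For $t\in[T/2,T]$, the variable $m(t,\hat\gamma_t)$ is a constant plus an average of $N$ independent bounded variables, each with variance at least $c$.

\subsection{An Extremal Function}

The following result shows that Theorem \ref{sampling}(ii) is sharp. The function does not depend on $K$ or $n$.

\begin{thm}\label{extremal}
There is $f:[0,T]\times\cM_0\to[0,\infty)$ such that $f(t,\cdot)\in\cH_\ka(C)$, $|f(t,\mu)-f(t',\mu)|\le C|t-t'|^{1/2}$, $f(t,\gamma_t)=0$, and
$$\E f(t,\hat\gamma_t)\ge cR_\ka\qquad\text{for all }K,n\ge1\text{ and }t\in[T/2,T].$$
\end{thm}

\begin{proof}
For $\ka=1$ we have $R_1=1/N$, and $f=m^2$ works.

For $\ka=0$ take $f(t,\mu)=d_1(\mu,\gamma_t)$. Let $\hat\pi,\hat\pi'$ be independent empirical measures of size $n$ from $\pi=\gamma_t^{\theta_K}$. By the triangle inequality and Jensen's inequality,
$$2\,\E W_1(\hat\pi,\gamma_t^\theta)\ge\E W_1(\hat\pi,\hat\pi')\ge\E W_1(\hat\pi,\pi).$$
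The coordinatewise distribution function of $\pi$ is $C$-Lipschitz and maps $\pi$ to the uniform law. So (E2) gives the claim. From now on let $0<\ka<1$.

\emph{Step 1: construction.} Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $|\varphi|,|\nabla\varphi|\le1$. Let $\psi(x)=x^2/(1+x^2)$, so that $|\psi'|\le1$ and $|\psi''|\le2$. For integers $1\le l\le k$ and a dyadic cube $Q\subset[0,1)^d$ with side $2^{-j}$ and lower corner $y_Q$, put
$$\varphi_{k,l,Q}(\theta,y)={\bf 1}_{(\frac{l-1}k,\frac lk]}(\theta)\,2^{-j}\varphi\big(2^j(y-y_Q)\big).$$
The weights $w_{k,j}=2^{-j-1}/(k(k+1))$, for $k\ge1$ and $j\ge0$, sum to one. For $h\in\{1,\frac12,\frac14,\dots\}$ define
$$U_{k,j}^h(z)=\sum_{l=1}^k\ \sum_{Q\text{ of side }2^{-j}}\psi\Big(\frac{\langle\varphi_{k,l,Q},z\rangle}h\Big),\qquad\Lambda^h(z)=\log\sum_{k,j}w_{k,j}\exp U_{k,j}^h(z),$$
and finally
$$f(t,\mu)=\sum_hh^{s}\,\Lambda^h(\mu-\gamma_t).$$
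Clearly $f\ge0$ and $f(t,\gamma_t)=0$.

\emph{Step 2: regularity.} For fixed $(k,j)$, the functions $\varphi_{k,l,Q}$ are $1$-Lipschitz in $y$ and live on disjoint sets. At each point $(\theta,y)$, at most one of them contributes to $DU_{k,j}^h$. Therefore
$$\|DU_{k,j}^h(z)\|_\infty\le\frac1h,\qquad\|DU_{k,j}^h(z)-DU_{k,j}^h(z')\|_\infty\le\frac{2\|z-z'\|}{h^2}.$$
In particular $0\le U_{k,j}^h(z)\le\|z\|/h$, so the series in $\Lambda^h$ converges and can be differentiated term by term. We get $D\Lambda^h=\sum_{k,j}\pi_{k,j}DU_{k,j}^h$, where $\pi_{k,j}=w_{k,j}\exp(U_{k,j}^h-\Lambda^h)$ is a probability vector. Along the segment from $z$ to $z'$, parametrized by $[0,1]$, the derivative of $\log\pi_{k,j}$ is at most $2\|z-z'\|/h$ in absolute value. Hence $\sum_{k,j}|\pi_{k,j}(z)-\pi_{k,j}(z')|\le2\|z-z'\|/h$, and
$$\|D\Lambda^h(z)\|_\infty\le\frac1h,\qquad\|D\Lambda^h(z)-D\Lambda^h(z')\|_\infty\le\frac4h\min\Big\{1,\frac{\|z-z'\|}h\Big\}.$$
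Since $0<\ka<1$, we have $\sum_hh^\ka\le C$ and $\sum_hh^\ka\min\{1,x/h\}\le Cx^\ka$ for $x\ge0$. So $f(t,\cdot)\in\cH_\ka(C)$. As $f$ is a Lipschitz function of $\mu-\gamma_t$, it is also $\frac12$-H\"older in $t$.

\emph{Step 3: one cell.} Fix $K,n$, a time $t\in[T/2,T]$ and a level $0\le j\le J$. Put
$$\bar h_j=K^{-1}n^{-1/2}2^{-j(1+d/2)},$$
and let $h_j$ be the power of $\frac12$ in $(\bar h_j/2,\bar h_j]$. The $h_j$ are distinct, because $\bar h_j/\bar h_{j+1}>2$. For $Q$ of side $2^{-j}$ and $V_i=\varphi(2^j(Y_t^i-y_Q))$,
$$S:=\frac{\langle\varphi_{K,l,Q},\hat\gamma_t-\gamma_t\rangle}{\bar h_j}=\Big(\frac{2^{jd}}n\Big)^{1/2}\sum_{i\in\cC_l}V_i+\text{constant}.$$
The density of $Y_t^i$ lies between $c$ and $C$ on $[0,1]^d$. Thus $\E V_i^4\le\E V_i^2\le C2^{-jd}$, and
$${\rm Var}\,V_i\ge c\,2^{-jd}\min_{x\in\R}\int_{[0,1]^d}(\varphi-x)^2\ge c\,2^{-jd}.$$
Let $Z=S-S'$, where $S'$ is an independent copy of $S$. Then $\E Z^2\ge c$ and $\E Z^4\le C(1+2^{jd}/n)\le C$. For any nonzero variable $V\ge0$ in $L^2$, the Cauchy-Schwarz inequality gives
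\begin{equation}\label{CS}
\E\frac V{1+V}\ge\frac{(\E V)^2}{\E V+\E V^2}.
\end{equation}
With $V=Z^2$ we find $\E\psi(Z)\ge c$. The function $x/(1+x)$ is increasing and subadditive on $[0,\infty)$, so $\psi(Z)\le2\psi(S)+2\psi(S')$. Hence $\E\psi(S)\ge c$.

\emph{Step 4: summation.} There are $q=K2^{jd}$ pairs $(l,Q)$, and $h_j\le\bar h_j$. By Step 3, $\E U_{K,j}^{h_j}(\hat\gamma_t-\gamma_t)\ge c_0q$ for some constant $c_0>0$. By Jensen's inequality $\Lambda^h\ge w_{K,j}U_{K,j}^h$, and by keeping one term $\Lambda^h\ge U_{K,j}^h+\log w_{K,j}$. Since $w_{K,j}\ge1/(4q^2)$,
$$\E\Lambda^{h_j}(\hat\gamma_t-\gamma_t)\ge\max\Big\{\frac{c_0}{4q},\ c_0q-\log(4q^2)\Big\}\ge cq .$$
Here the second entry is used for large $q$ and the first for the remaining values. All terms of $f$ are nonnegative, so by \eqref{sum}
\[
\E f(t,\hat\gamma_t)\ge c\sum_{j=0}^J\bar h_j^{\,s}K2^{jd}=cK^{-\ka}n^{-s/2}\sum_{j=0}^J2^{j\lambda}\ge cR_\ka .\qedhere
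\]
\end{proof}

\subsection{An Extremal Game}

Let $g:[0,T]\times\cM_0\to[-3,3]$ be continuous and $L$-Lipschitz in $\mu$, with $g(t,\gamma_t)=0$. Consider the game
\begin{equation}\label{game}
A=[-3,3]^d,\quad b=a,\quad\sigma={\rm Id},\quad F=a_1g(t,\mu)-\tfrac12|a|^2,\quad G=0,\quad\rho_0=\gamma_0 .
\end{equation}
Here $\varrho_K=\int_I|\xi(\theta_K)-\xi(\theta)|d\theta$.

\begin{lem}\label{deviate}
The only equilibrium of \eqref{game} is $\gamma$, with $\alpha^\theta\equiv0$. Moreover:

(i) if $\E g(t,\hat\gamma_t)\ge\zeta\ge0$ for all $t\in[T/2,T]$, then $\e^\circ_{K,n}\ge c\zeta^2$;

(ii) $\e_{K,n}\ge c\,\E\int_0^Tg(t,\hat\gamma_t)^2dt$.
\end{lem}

\begin{proof}
Against a flow $\rho$ the optimal action is $g(t,\rho_t)e_1$. So $\gamma$ is an equilibrium, and any equilibrium satisfies $d_1(\rho_t,\gamma_t)\le L\int_0^td_1(\rho_\tau,\gamma_\tau)d\tau$, which forces $\rho=\gamma$. In the finite game the prescribed actions and all the payoffs are zero.

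(i) Let one player use the constant action $ae_1$, $a\ge0$, on $[T/2,T]$. Then $d_1(\phi_t,\hat\gamma_t)\le aT$, so her payoff is at least $\frac T2\big(a\zeta-(LT+\frac12)a^2\big)$. Take $a=\zeta/(2LT+1)$.

(ii) Let her use $g(t,\phi_t)e_1$. This feedback is Lipschitz in the states, so the system has a strong solution. Her payoff is $\frac12\E\int_0^Tg(t,\phi_t)^2dt$. The claim follows from
\[
|g(t,\hat\gamma_t)|\le|g(t,\phi_t)|+L\int_0^t|g(\tau,\phi_\tau)|d\tau .\qedhere
\]
\end{proof}

\begin{thm}\label{lower}
Let $d\ge1$, $\ka\in[0,1]$, $T>0$, and let $\xi:I\to[0,1]$ be nondecreasing. There is a game of the form \eqref{game} that satisfies Assumptions \ref{standing} and \ref{holder} with $L=L(d,\ka)$, has a unique equilibrium, and for which
$$\e_{K,n}\asymp\varrho_K^2+N^{-1}+R_\ka^2,\qquad\e^\circ_{K,n}\asymp\varrho_K^2+R_\ka^2\qquad\text{for all }K,n\ge1 .$$
Here $\varrho_K=0$ if $\xi\equiv0$, and $\varrho_K=1/(2K)$ if $\xi(\theta)=\theta$.
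\end{thm}

\begin{proof}
Take $g=\frac f{1+f}+m$, with $f$ from Theorem \ref{extremal}. The map $x/(1+x)$ and its first two derivatives are bounded on $[0,\infty)$. Hence $|g|\le3$ and the assumptions hold. The upper bounds are Theorem \ref{upper}.

Fix $t\in[T/2,T]$ and evaluate $f,m,g$ at $(t,\hat\gamma_t)$. We know that $\E f\ge cR_\ka\ge c/N$, and Theorem \ref{sampling}(i) gives $\E f^2\le(\E f)^2+C/N$. By \eqref{CS},
$$\E\frac f{1+f}\ge c\min\{\E f,1\}\ge cR_\ka .$$
The function $x\mapsto\E\tanh(x+e_1\cdot W_t^1)$ has derivative at least $c$ on $[0,1]$, and $\xi(\theta_K)\ge\xi(\theta)$. So $\E m\ge c\varrho_K$. Lemma \ref{deviate}(i) now gives $\e_{K,n}\ge\e^\circ_{K,n}\ge c(\varrho_K+R_\ka)^2$.

Finally, $m-\E m$ has second moment at least $c/N$ and fourth moment at most $C/N^2$. By H\"older's inequality, $\E|m-\E m|\ge cN^{-1/2}$. The variable $g-(m-\E m)$ is nonnegative and has mean $\E g$, so $\E|m-\E m|\le2\E|g|$. Lemma \ref{deviate}(ii) gives $\e_{K,n}\ge c/N$.
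\end{proof}

\begin{rem}
The proof only uses that $\xi(\theta_K)\ge\xi(\theta)$. For a given $K$ we may therefore take $\xi(\theta)=\tau(1-2\,{\rm dist}(K\theta,\mathbb Z))$ with $\tau\in[0,1]$, which realizes any value $\varrho_K=\tau/2$.

Theorems \ref{upper} and \ref{lower} determine the worst order of $\e_{K,n}$ in all cases. For $\e^\circ_{K,n}$ they leave one case open. If $\ka>0$ and the dynamics depend on $\mu$, we do not know whether the term $1/N$ can be removed from the upper bound.
\end{rem}

The squares in Theorem \ref{upper} require the regularity of $\partial_aF$, which is not assumed in \cite{Qiao}.

\begin{eg}\label{kink}
Let $\xi\equiv0$, $f=d_1(\mu,\gamma_t)$ and $g=f/(1+f)$. In \eqref{game} replace the running reward by
$$F=\min\{a_1,g(t,\mu)\}-\tfrac12|a|^2 .$$
It is Lipschitz in $\mu$ and strongly concave in $a$. Since $0\le g<1$, its maximizer is again $g\,e_1$. So the only equilibrium is $\gamma$, and the prescribed payoffs are zero. We claim that
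$$\e^\circ_{K,n}\ge c\,r_0(n)\qquad\text{for all }K,n\ge1 .$$
Indeed, at $(t,\hat\gamma_t)$ with $t\ge T/2$ we have $\E f\ge c\,r_0(n)$ and ${\rm Var}f\le C/N\le C(\E f)^2$. By the Paley-Zygmund inequality there is $c_1\in(0,1)$ such that $g\ge c_1r_0(n)$ with probability at least $c_1$. Let one player use $ae_1$ on $[T/2,T]$, with $a=c_1\min\{1,r_0(n)\}/(1+T)$. This lowers $g$ by at most $aT$, so $g(t,\phi_t)\ge a$ on that event. Since $g\ge0$ always, her payoff is at least $\frac T2(c_1a-\frac12a^2)\ge\frac T4c_1a$.
\end{eg}

\begin{rem}
Let $d=1$ and $\xi\equiv0$. The games of Theorem \ref{lower} with $\ka=0$ and of Example \ref{kink} satisfy the assumptions of \cite{Qiao}. In particular, the Hamiltonian and its derivative are Lipschitz in the momentum, because $A$ is bounded and $F$ is strongly concave. The coefficients do not depend on $\theta$ and every player starts at the origin, so both discretization errors of \cite[Section 5]{Qiao} vanish. The proof of Theorem 5.4 there would then give $\e^\circ_{K,n}\le C(K(n-1)^3)^{-1/2}$. Our lower bounds $c/n$ and $c/\sqrt n$ exclude this, even for fixed $K$. They also show that the gap need not vanish as $N,K\to\infty$ unless $n\to\infty$.
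\end{rem}

We can now determine how a population of given size should be divided into types.

\begin{cor}\label{split}
Let $d=1$, let $N$ be a power of two, and let $L$ be large enough. Among the games satisfying Assumptions \ref{standing} and \ref{holder} and $\Delta(\theta,\theta')\le L|\theta-\theta'|$, the worst gap $\e_{K,N/K}$ is of order
$$K^{-2}+N^{-1}+K^{1-\ka}N^{-1-\ka}.$$
Its minimum over the divisors $K$ of $N$ is of order $N^{-\min\{1,\,2(1+\ka)/(3-\ka)\}}$, and this order is attained at $K\asymp N^{(1+\ka)/(3-\ka)}$. The choice $K\asymp N^{1/3}$ has the optimal order if and only if $\ka=0$, and the choice $K=N$ if and only if $\ka\ge\frac12$.
\end{cor}

\begin{proof}
Apply Theorem \ref{upper} with $\varrho_K\le L/K$, and Theorem \ref{lower} with $\xi(\theta)=\theta$. The first and third terms balance at $K^{3-\ka}=N^{1+\ka}$. The two particular choices give the orders $N^{-2/3}$ and $N^{-1}+N^{-2\ka}$.
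\end{proof}

\section{One Player per Type}\label{sect-one}

For fixed $n$, the term $R_\ka$ vanishes as $K\to\infty$ exactly when $\ka>0$. We finish by examining the functions that lie between the Lipschitz class and the H\"older classes.

\begin{thm}\label{one}
(i) Let Assumption \ref{standing} hold. Suppose that all the functions $\chi(\theta,t,x,\cdot,a)$, $\chi\in\cD$, satisfy the hypothesis of Theorem \ref{sampling}(iii) with the same $\omega$. Then for every equilibrium and all $K,n\ge1$,
$$\e_{K,n}\le C\big(\varrho_K^2+N^{-1}+\omega(1/N)^2\big).$$
In particular $\e_{K,1}\to0$ as $K\to\infty$, provided that $\omega(0+)=0$ and $\varrho_K\to0$.

(ii) There is a game of the form \eqref{game}, satisfying Assumption \ref{standing} and with $\varrho_K=0$, such that $\mu\mapsto Dg(\mu)$ is bounded and continuous for the supremum norm, and yet
$$\e^\circ_{K,n}\ge c\,n^{-4}\qquad\text{for all }n\ge1\text{ and }K\in\{2,4,8,\dots\}.$$
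\end{thm}

\begin{proof}
(i) Theorem \ref{sampling}(iii) and Lemma \ref{types} give $\eta_0\le C(\varrho_K+\omega(1/N))$. Apply Lemma \ref{square}.

(ii) Take $\xi\equiv0$, and let $v_\mu(\theta)=\int\tanh(y_1)\mu^\theta(dy)$. Let $E_j$ be the operator on $L^2(I)$ that averages over the dyadic intervals of length $2^{-j}$. The Haar projections $\Pi_j=E_j-E_{j-1}$, $j\ge1$, are mutually orthogonal. Define
$$g(\mu)=\sum_{j\ge1}\|\Pi_jv_\mu\|_2^4 .$$
Since $\sum_j\|\Pi_jv_\mu\|_2^2\le1$, we have $0\le g\le1$. Also $g(\gamma_t)=0$, and
$$Dg(\mu)(\theta,y)=4\tanh'(y_1)\,e_1\sum_{j\ge1}\|\Pi_jv_\mu\|_2^2\ \Pi_jv_\mu(\theta).$$
The value $\Pi_jv_\mu(\theta)$ is half the difference of two averages of $v_\mu$, so it lies in $[-1,1]$. Thus $\|Dg\|_\infty\le4$. Moreover,
$$\|Dg(\mu)-Dg(\nu)\|_\infty\le8\|v_\mu-v_\nu\|_2+4\sum_{j\ge1}\|\Pi_jv_\mu\|_2^2\min\{2,\,2^jd_1(\mu,\nu)\},$$
and $\|v_\mu-v_\nu\|_2^2\le2d_1(\mu,\nu)$. For fixed $\mu$ the right side tends to zero as $\nu\to\mu$, by dominated convergence.

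Let $K=2^j$ and $t\ge T/2$. On the intervals $I_l$, the function $v_{\hat\gamma_t}$ takes independent centered values with variance at least $c/n$. Hence $\E\|\Pi_jv_{\hat\gamma_t}\|_2^2\ge c/n$, and $\E g(\hat\gamma_t)\ge c/n^2$ by Jensen's inequality. Lemma \ref{deviate}(i) completes the proof.
\end{proof}

\end{document}
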